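# A Dichotomy for Counting Quantifiers in Strategy Logic, and the Elimination of Infinite Grades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded Strategy Logic can state that at least $g$ tuples of strategies satisfy a formula, where $g$ is finite or one of $\aleph_0,\aleph_1,2^{\aleph_0}$. We determine which other counting quantifiers can be added to Strategy Logic (SL), over finite games with perfect information and perfect recall. By a *counting quantifier* we mean a finite nesting of arbitrary conditions on countably many counts, each count being a natural number, $\aleph_0$, or "uncountable". We prove that model checking SL with such a quantifier is decidable if and only if the quantifier is a finite combination of grades and modulo tests. Every other counting quantifier makes the problem undecidable on one fixed game with two states and two actions. We also prove that infinite grades can be eliminated in polynomial time, using only the grades $1$ and $2$. Hence Graded Strategy Logic is exactly as expressive as its finitely graded fragment, and strictly less expressive than SL with equality of strategies.

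## 1 Introduction

Strategy Logic (SL) describes multi-agent systems by quantifying over strategies and stating temporal properties of the plays they produce [9, 17]. It can say that a game has a Nash equilibrium. To say how many equilibria there are, Aminof, Malvone, Murano and Rubin [1, 2] introduced GradedSL, whose quantifiers read "there are at least $g$ tuples of strategies", for $g\in\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. They proved that its model-checking problem is decidable.

Two of the questions that close [1] ask whether grades are the right way to count. Which generalized quantifiers, such as boundedness and modulo counting, are useful for strategic reasoning? And how do grades compare with equality between strategies? We settle the decidability side of the first question for all counting quantifiers, and the expressiveness side of the second.

A counting quantifier binds several tuples of strategies in succession. At each level it makes countably many counts and applies an arbitrary condition to the results. Uncountable sizes are not distinguished from one another, and no computability assumption is made. Such a quantifier can say that one agent has more winning strategies than another, or that the finite numbers of best responses to the strategies of an agent are bounded. We call it *periodic* if, for some $N$, it treats finite counts from $N$ onwards only modulo $N$, at every level. The precise definitions are in Section 2.4.

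Our main result is that **SL with a counting quantifier has decidable model checking exactly when the quantifier is periodic** (Theorem 5.1). If it is not periodic, undecidability holds on a fixed two-state game. Thus GradedSL with modulo counting is the largest decidable extension of SL by counting quantifiers.

Our second result is that **infinite grades add no expressive power** on finite games (Theorem 4.1). They can be removed in polynomial time using only the grades $1$ and $2$, which are the ones that express uniqueness. The proof rests on a diagonal test for the uncountability of a regular set of trees. The test does not depend on the automaton that defines the set.

It follows that GradedSL is strictly weaker than SL with equality, where two strategies are compared from the current history onwards (Theorem 4.2). In [1] it is remarked that equality cannot take the place of infinite grades. As a statement about expressive power on finite games, this turns out to be false.

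**Related work.** Cardinality and modulo quantifiers preserve regularity on infinite words [12, 14]. On infinite trees, Niwiński [18] determined the possible sizes of regular languages. Bárány, Kaiser and Rabinovich [3] eliminated cardinality quantifiers from monadic second-order logic (MSO). Our analysis of runs in Lemma 4.1 follows their division into an antichain, a single branch and a perfect set of branches. Their defining formula refers to the types of the quantified formula. Ours is a fixed scheme in which that formula occurs once, and this lets us write it inside GradedSL.

On the negative side, the unary quantifiers that preserve regularity on finite words are described in [20]. Bès [4] proved that any cardinality relation not already definable in weak MSO on $(\mathbb N,<)$ makes that theory undecidable. The work closest to our lower bound is by Bojańczyk, Kelmendi, Stefański and Zetzsche [7]. They show that adding a non-regular language with a neutral letter to MSO on $\omega$-words gives undecidability. Our lower bound for at most two levels of nesting can also be deduced from their theorem, and the Myhill–Nerode step in Lemma 5.1 follows their approach. For deeper nesting we work with infinitely many $\omega$-words at once, using a reduced power in the style of Feferman and Vaught [10].

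Strategies have been used to simulate set quantifiers on games built for the purpose [15]. Our elimination works on the given game, and exploits the ability of SL to distinguish bisimilar successors [11]. Counting strategies up to equivalence [16] and quantifiers based on automaton indices [13] are separate directions.

**Outline.** Section 2 defines the logics and Section 3 gives examples. Section 4 eliminates infinite grades. Section 5 proves the dichotomy. Section 6 lists what remains open.

## 2 Strategy Logic with counting

### 2.1 Models

Fix agents $\alpha_1,\dots,\alpha_n$, with $n\ge1$, and a finite nonempty set AP of atomic propositions.

**Definition 2.1.** A *concurrent game structure*, or *game*, consists of finite nonempty sets Ac of actions and St of states, an initial state, a labelling $\mathrm{St}\to2^{\mathrm{AP}}$, and a transition function $\mathrm{St}\times\mathrm{Ac}^n\to\mathrm{St}$.

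The *unfolding* $T$ of a game is the tree of its histories, that is, of the finite state sequences that start in the initial state and follow transitions. We write $T_v$ for the subtree rooted at $v$. A node is *branching* if it has at least two children.

A *strategy at $v$* is a map $T_v\to\mathrm{Ac}$, and a *profile* is an $n$-tuple of strategies. A profile $p$ selects a child $p[u]$ of each node $u$, and hence an infinite *play* from $u$. Every infinite downward path is the play of some profile.

For $j\ge1$, let $\mathcal G_j$ be the game with actions $0,\dots,j$ and states $s_0,s_1$, where $s_0$ is initial. The next state is $s_0$ if $\alpha_1$ plays $0$, and $s_1$ otherwise. A proposition $a$ holds at $s_1$ only.

### 2.2 Syntax

**Definition 2.2.** The formulas of CountSL are given by
$$\varphi::=a\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X_p\varphi\mid\varphi\,\mathsf U_p\,\varphi\mid\exists^{\ge g}\bar x\,\varphi\mid\exists^{i\bmod N}\bar x\,\varphi .$$
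Here $a\in\mathrm{AP}$, $p$ is an $n$-tuple of variables, $\bar x$ is a nonempty tuple of distinct variables, $g\in\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$, and $0\le i<N$.

GradedSL is the fragment without modulo quantifiers. SL uses only the grade $1$, written $\exists$, with dual $\forall$. The logic SL[=] adds atoms $x=y$ to SL.

The index $p$ stands for the binding prefix $(\alpha_1,p_1)\cdots(\alpha_n,p_n)$ of [1, 17]. A sentence in the usual syntax is put in our form by renaming bound variables apart and indexing each temporal operator by the innermost enclosing binding of each agent. Both conversions take polynomial time. We abbreviate $\mathsf X_{(x,\dots,x)}$ to $\mathsf X_x$.

### 2.3 Semantics

A formula is evaluated at a node $v$, under an assignment of strategies at $v$ to its free variables. On moving to a descendant, the strategies are restricted to its subtree. Propositions and connectives are interpreted as usual. The remaining cases are as follows.

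- $\mathsf X_p$ and $\mathsf U_p$ are "next" and "until" along the play of $p$ from $v$.
- A *solution* of $\varphi$ is a value of $\bar x$ that makes $\varphi$ true at $v$. The formula $\exists^{\ge g}\bar x\,\varphi$ holds if there are at least $g$ solutions.
- $\exists^{i\bmod N}\bar x\,\varphi$ holds if the number of solutions is finite and congruent to $i$ modulo $N$.
- $x=y$ holds if the two strategies agree on $T_v$.

A game satisfies a sentence if the root of its unfolding does.

If $\theta$ is built from formulas by unindexed LTL operators, then $\theta_p$ is obtained by indexing these operators with $p$. We put $\mathsf E\theta=\exists p\,\theta_p$, with fresh distinct variables $p$, and $\mathsf A\theta=\neg\mathsf E\neg\theta$. These are the usual path quantifiers.

### 2.4 Counting quantifiers

Fix $r\ge1$, and call the nonempty subsets of $\{1,\dots,r\}$ *colours*. A *$0$-tree* is a single coloured node. A *$(d+1)$-tree* is a root with an arbitrary family of nonempty $d$-trees as its children. It is *empty* if the family is empty. All $0$-trees count as nonempty.

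**Definition 2.3.** Let $Q$ be an isomorphism-closed class of $d$-trees, with $d\ge1$. The logic SL[$Q$] extends SL by formulas
$$Q\,\bar x_1;\dots;\bar x_d\,(\varphi_1,\dots,\varphi_r).$$
To evaluate one, take all values of $(\bar x_1,\dots,\bar x_d)$ that satisfy some $\varphi_i$, and colour each by the set of such $i$. These sequences and their prefixes, including the empty one, form the *solution tree*. The formula holds if this tree belongs to $Q$.

A *count* is an element of $\mathrm{Card}=\mathbb N\cup\{\aleph_0,\infty\}$, where $\infty$ stands for any uncountable size.

**Definition 2.4.** A *counting property of depth $0$* is a set of colours. A *counting property of depth $d+1$* is given by counting properties $P_0,P_1,\dots$ of depth $d$ and an arbitrary set $R\subseteq\mathrm{Card}^{\mathbb N}$. A tree has this property if $(c_0,c_1,\dots)\in R$, where $c_k$ is the count of its children that have $P_k$. A *counting quantifier* is a counting property of positive depth.

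For counts $b,c$ and $N\ge1$, write $b\equiv_Nc$ if $b=c$, or if both are finite, at least $N$, and congruent modulo $N$.

**Definition 2.5.** The *$N$-type* of a $0$-tree is its colour. The $N$-type of a $(d+1)$-tree records, for each $N$-type of nonempty $d$-trees, the $\equiv_N$-class of the count of children of that type. A class of $d$-trees is *periodic* if, for some $N$, membership depends only on the $N$-type.

There are finitely many $N$-types at each depth, and periodic classes are counting properties.

**Lemma 2.1.** If $Q$ is periodic, then SL[$Q$] translates computably into CountSL.

*Proof.* Each $\equiv_N$-class of counts is expressed by a Boolean combination of graded and modulo quantifiers. By downward induction on $k$, we obtain for each $N$-type a formula saying that the solution tree below $(\bar x_1,\dots,\bar x_k)$ has that type. At $k=0$, take the disjunction over the types in $Q$. ∎

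## 3 Illustrating counting quantifiers: comparing and bounding solutions

For LTL objectives, SL expresses that a strategy is winning, that it is a best response, and that a profile is a Nash equilibrium [1, 17].

**One level.** The statements "there is a unique equilibrium" and "the number of equilibria is odd" use periodic quantifiers. The statement "$\alpha_1$ has more winning strategies than $\alpha_2$" uses a comparison quantifier. It is not periodic, since it separates the counts $(2N,N)$ from $(N,N)$. The same holds for equality of counts. Primality is not periodic either, since it separates a prime $k\ge N$ from $k(N+1)$.

**Two levels.** Consider "there is a bound on the number of best responses $y$ to $x$, as $x$ ranges over the strategies that have finitely many". This is the counting form of the boundedness quantifier [5]. In Definition 2.4, let $P_k$ be "exactly $k$ children", and let $R$ consist of the sequences with finitely many nonzero entries. The quantifier is not periodic, since it separates children of sizes $N,N,N,\dots$ from children of sizes $N,2N,3N,\dots$.

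**More levels.** At depth three we can say "there are infinitely many $x$ for which the finite numbers of replies $z$, as $y$ varies, are unbounded". This quantifier is false on all finite trees. It is also false whenever each child of the root is finite. A general lower bound must therefore detect failures of periodicity that appear only when infinitely many infinite subtrees are present.

## 4 Eliminating infinite grades

**Automata theory.** We use nondeterministic parity automata on the unfolding of a fixed game. A run is accepting if, on every branch, the largest priority occurring infinitely often is even. These automata and MSO effectively define the same sets of labellings, and the MSO theory of an unfolding is decidable, uniformly in the game [19, 21]. We call a set $S$ of labellings *regular* if some automaton, reading also a fixed but arbitrary parameter labelling, accepts exactly the members of $S$.

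### 4.1 From Counting to Automata

Let $\Lambda$ be a finite alphabet, and fix a nonempty $\Lambda_u\subseteq\Lambda$ for each node $u$ of $T$. Labellings will range over $\prod_u\Lambda_u$. This space is compact, so a set $S$ of labellings is infinite if and only if
$$\text{there is } y \text{ such that, for every finite } F\subseteq T,\text{ some } x\in S\setminus\{y\}\text{ agrees with } y\text{ on }F. \tag{1}$$

We need a similar test for uncountability. Given $W\subseteq T$, the *region* of $w\in W$ is the set of nodes whose nearest ancestor in $W$ is $w$. Here a node counts as its own ancestor.

**Lemma 4.1.** For a regular set $S$, the following are equivalent.

1. $S$ is uncountable.
2. $S$ has size $2^{\aleph_0}$.
3. There is $W\subseteq T$ with the following property. For every labelling $y$ there are $x\in S$ and a branch $\pi$ meeting $W$ infinitely often, such that $x$ differs from $y$ somewhere in the region of each $w\in W\cap\pi$.

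If $\Lambda_u$ is a singleton at every non-branching node, then $W$ can be chosen to consist of branching nodes.

*Proof.* Clearly 2 implies 1. For 3 ⇒ 1, suppose that $S=\{x_0,x_1,\dots\}$. Let $y$ copy $x_k$ on the region of every $w\in W$ that has exactly $k$ proper ancestors in $W$. A branch meeting $W$ infinitely often contains such a $w$ for each $k$. So no $x_k$ is a witness for $y$.

Now let $S$ be uncountable. We construct a *splitting system*. This is a set $W$ with a topmost element $w_0$, together with the following data for each $w\in W$:

- two elements $w^0,w^1\in W$, possibly equal, that lie strictly below $w$ with no element of $W$ in between;
- a node $z_w$ in the region of $w$, and two distinct letters $c^0_w,c^1_w$.

We require that for every $\beta\in\{0,1\}^{\mathbb N}$, putting $w_{k+1}=w_k^{\beta_k}$, some $x\in S$ satisfies $x(z_{w_k})=c_{w_k}^{\beta_k}$ for all $k$.

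Such a system gives 2, since distinct sequences $\beta$ need distinct labellings $x$. It gives 3 by choosing each $\beta_k$ so that $c_{w_k}^{\beta_k}\ne y(z_{w_k})$. Under the additional hypothesis, each $z_w$ is branching. Moving each $w$ down to the first branching node on the path to $z_w$ then gives another splitting system, which proves the last assertion.

Fix an automaton for $S$. A pair $(u,q)$ of a node and a state is *used* if it occurs in an accepting run on $T$. It is *plural* if at least two labellings of $T_u$ are accepted from $q$. In an accepting run, the nodes that carry plural pairs are closed under ancestors. We call them plural nodes.

**Case 1: some accepting run has an infinite antichain of plural nodes.** By König's lemma, there is a branch each of whose nodes has infinitely many members of the antichain below it. This branch contains no member of the antichain. So we can choose $w_0,w_1,\dots$ along it such that each $T_{w_k}\setminus T_{w_{k+1}}$ contains the whole subtree of a member. Each of these subtrees can be labelled in two ways, independently of the others, without losing acceptance. This gives a splitting system with $w_k^0=w_k^1=w_{k+1}$.

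Assume from now on that Case 1 fails. In any accepting run, only finitely many nodes then have two or more plural children. Below some depth, the plural nodes therefore form finitely many disjoint infinite paths.

Let $K(u,q)$ be the set of labellings of $T_u$ that have an accepting run from $q$ of the following kind: the plural nodes form one infinite path, $q$ occurs infinitely often on it, and no priority on it exceeds that of $q$. Far enough down each of the paths above, there is a node where the subrun is of this kind.

Hence each $x\in S$ is determined by a finite prefix-closed set, its labels, and the following data for each minimal node $u$ outside it: a used pair $(u,q)$ and, if that pair is plural, a member of $K(u,q)$. As $S$ is uncountable, $K(u,q)$ is uncountable for some used pair.

Fix this state $q$, whose priority is even, and write $K(u)=K(u,q)$ for all $u$. For each $x\in K(u)$, fix a witnessing run. Call its plural path the *spine* of $x$, and call the occurrences of $q$ on the spine *returns*. We have:

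> (∗) For fixed $u$ and $w$, the members of $K(u)$ whose spine contains $w$ have finitely many restrictions to $T_u\setminus T_w$.

Indeed, such a restriction is determined by the labels on the path from $u$ to $w$ and by the states at the children that leave this path, since those children are not plural.

**Case 2: for some used $(u,q)$, uncountably many members of $K(u)$ share a spine $\pi$.** Call two of them equivalent if they agree on $T_w$ for some $w\in\pi$. By (∗), the classes are countable. Choose pairwise inequivalent members, more numerous than the states of the automaton. Two of them have runs that agree at infinitely many nodes of $\pi$.

Among these nodes choose $w_0,w_1,\dots$ so far apart that, in each $T_{w_k}\setminus T_{w_{k+1}}$, the two labellings differ and both runs have a return. We may switch freely between the runs at the nodes $w_k$. The result is accepting on $\pi$ because of the returns, and every other branch eventually follows one of the two runs. Since $(u,q)$ is used, the result extends to an accepting run on $T$. We again have a splitting system with $w_k^0=w_k^1=w_{k+1}$.

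**Case 3: otherwise.** Call $u$ *good* if $(u,q)$ is used and $K(u)$ is uncountable. A good node exists. Let $u$ be good. If $w$ is a return of $x\in K(u)$, then $(w,q)$ is used and the restriction of $x$ to $T_w$ lies in $K(w)$. By (∗), only countably many $x\in K(u)$ have a return that is not good.

Since Case 2 fails, two of the remaining members, $x_u^0$ and $x_u^1$, have different spines. Choose a node $z_u$ where they differ, and put $c_u^i=x_u^i(z_u)$. Choose returns $u^0$ of $x_u^0$ and $u^1$ of $x_u^1$ that are incomparable and deeper than $z_u$. Both are good, so we can iterate from one good node $w_0$ to obtain $W$.

Given $\beta$, use the labelling $x_{w_k}^{\beta_k}$ and its run on $T_{w_k}\setminus T_{w_{k+1}}$. The runs fit together because each $w_k$ carries $q$. As in Case 2, the resulting run is accepting and extends to $T$. ∎

**Lemma 4.2.** On the unfolding of a game, MSO is effectively closed under graded and modulo quantification over labellings. Consequently, CountSL formulas have regular solution sets, and model checking CountSL is decidable.

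*Proof.* Finite grades are immediate. Infinite grades are handled by (1) and Lemma 4.1, since finiteness of a set of nodes is MSO-definable.

For a modulo quantifier, first require that the solution set $S$ be finite. Then guess a finite prefix-closed set $F$ on which its members are pairwise distinct. Fix an automaton for $S$. For a labelling $f$ of $F\cap T_u$, let $\mathrm{val}(u,f)$ be the set of states from which some extension of $f$ to $T_u$ is accepted.

For $u\notin F$, this set is MSO-definable from the parameters. For $u\in F$, it is determined by the labels at $u$ and the values at the children. Associate with $u$ the table that gives, for each set $P$ of states, the number modulo $N$ of those $f$ with $\mathrm{val}(u,f)=P$. There are finitely many tables. The table at $u\in F$ is determined by the parameters at $u$ and the tables at its children. So MSO can guess and verify the tables, and the table at the root gives $|S|$ modulo $N$.

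Finally, translate CountSL into MSO by induction, with a free variable for the current node $v$. Represent a strategy at $v$ by a labelling that uses one fixed action outside $T_v$. ∎

### 4.2 From Infinite Grades to Uniqueness

We now write the two tests inside the logic itself. A formula cannot directly compare actions or quantify over sets of nodes, and the translation has to work on all games at once.

Two actions are *twins* at a node if replacing one by the other, for any one agent and any actions of the remaining agents, never changes the child selected. This is an equivalence relation. Replacing the actions in an assignment by twins changes no play. By induction, it changes the truth of no CountSL formula.

**Theorem 4.1.** Every CountSL sentence can be translated in polynomial time into a sentence without infinite grades that is equivalent to it on all games. All quantifiers introduced by the translation have grade $1$ or $2$.

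*Proof.* Fix the sentence $\varphi$. Assume for now that the game has at least two actions.

**Step 1: parts of the game where choices do not matter.** For a subformula $\chi$, let $\chi^\circ$ be the LTL formula obtained by erasing indices and quantifiers, with three exceptions. A formula $\exists^{\ge0}\bar x\,\psi$ becomes true, a formula $\exists^{0\bmod N}\bar x\,\psi$ becomes $\neg\psi^\circ$, and any other modulo formula becomes false. With $\chi$ ranging over the subformulas of $\varphi$, and with $z,z'$ profiles, put
$$\mathrm{Dis}(z,z')=\bigvee_\chi(\chi^\circ_z\wedge\neg\chi^\circ_{z'}),\qquad \mathrm{Flat}=\mathsf{AG}\,\forall z\,\forall z'\,\neg\mathrm{Dis}(z,z').$$

Suppose that $w$ satisfies Flat. From each $u\in T_w$, all paths agree on each $\chi^\circ$. By induction, this common value is the value of $\chi$ at $u$ under every assignment. In the quantifier step, the number of solutions is $0$ or $2^{\aleph_0}$.

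A second induction shows that, at nodes outside $T_w$ too, no subformula depends on the values of the assignment on $T_w$. A play is unaffected by these values until it reaches $w$, where all subformulas have fixed truth values. In the quantifier step, the solution set is unchanged.

Therefore, at a node satisfying $\mathsf{EF}\,\mathrm{Flat}$, a subformula that has a solution has $2^{\aleph_0}$ solutions.

**Step 2: comparing strategies elsewhere.** Suppose that $v$ satisfies $\neg\mathsf{EF}\,\mathrm{Flat}$. Put
$$\mathrm{Diff}(p,p')=\exists z\,\exists z'\,\big(\mathsf X_p\mathsf{EF}\,\mathrm{Dis}(z,z')\wedge\neg\mathsf X_{p'}\mathsf{EF}\,\mathrm{Dis}(z,z')\big).$$
At $u\in T_v$, this holds exactly when $p[u]\ne p'[u]$. If the two children coincide, it is contradictory. If they differ, then $p[u]$ is not flat, so we can make Dis true somewhere in its subtree while taking $z=z'$ on the subtree of $p'[u]$.

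As $p,p'$ vary, $\mathrm{Diff}(p,p')$ thus defines exactly the sets of branching nodes of $T_v$. Also,
$$\mathrm{Tw}(x,y)=\forall p\bigwedge_{i=1}^n\neg\mathrm{Diff}(p[i:=x],\,p[i:=y])$$
says that $x$ and $y$ choose twins at the current node. Here $p[i:=x]$ is $p$ with its $i$th variable replaced by $x$. Extend Tw componentwise to tuples. The *class* of $\bar x$ consists of the tuples that are twins of $\bar x$ throughout $T_v$. Put
$$\mathrm{Rigid}(\bar x)=\neg\exists^{\ge2}\bar y\,\mathsf{AG}\,\mathrm{Tw}(\bar x,\bar y).$$
By König's lemma, $\mathsf{AF}\,\mathrm{Rigid}(\bar x)$ holds at $v$ exactly when there are only finitely many nodes at which $\bar x$ uses an action that has a twin other than itself. In that case the class of $\bar x$ is finite. Otherwise it has size $2^{\aleph_0}$.

**Step 3: the translation.** Consider a subformula $\exists^{\ge\kappa}\bar x\,\psi$ with $\kappa$ infinite. Using fresh variables, abbreviate $\mathrm{Diff}(p,p')$ to $W$ and $\mathrm{Tw}(\bar x,\bar y)$ to Tw. Put
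$$\mathrm{Free}=\mathsf{EF}\,\mathrm{Flat}\vee\neg\mathsf{AF}\,\mathrm{Rigid}(\bar x),\qquad
\mathrm{Dev}=\neg\mathrm{Tw}\vee\mathsf{EX}\big(\neg W\,\mathsf U\,(\neg W\wedge\neg\mathrm{Tw})\big).$$
For $\kappa=\aleph_0$, replace the subformula by
$$\exists\bar y\,\forall p\,\forall p'\,\exists\bar x\,\Big(\psi\wedge\big(\mathrm{Free}\vee\neg\mathsf{AF}\,\mathsf{AG}\,\neg W\vee(\mathsf{AG}(W\to\mathrm{Tw})\wedge\mathsf{EF}\,\neg\mathrm{Tw})\big)\Big). \tag{2}$$
For $\kappa\in\{\aleph_1,2^{\aleph_0}\}$, replace it by
$$\exists p\,\exists p'\,\forall\bar y\,\exists\bar x\,\Big(\psi\wedge\big(\mathrm{Free}\vee\mathsf E(\mathsf{GF}\,W\wedge\mathsf G(W\to\mathrm{Dev}))\big)\Big). \tag{3}$$

We check equivalence at a node $v$ under a fixed assignment. If $\psi$ has no solution, both formulas are false. If some solution satisfies Free, both are true, and Steps 1 and 2 give $2^{\aleph_0}$ solutions.

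In the remaining case, Step 2 applies and every class of solutions is finite. So there are at least $\kappa$ solutions exactly when there are at least $\kappa$ classes of solutions. Order the actions, and represent each class by always choosing the least twin. The representatives form a regular set $S$, by Lemma 4.2. Its alphabets $\Lambda_u$ are singletons at non-branching nodes, where all actions are twins.

The formula $\mathsf{AF}\,\mathsf{AG}\,\neg W$ says that $W$ is finite, so (2) is test (1) for $S$. At a node of $W$, Dev says that the representatives of $\bar x$ and $\bar y$ differ in its region. So (3) is condition 3 of Lemma 4.1.

To cover games with one action, conjoin $\exists^{\ge2}x\,\mathrm{true}$ to (2) and (3). Perform the replacements from the inside out, always using the formula Dis of the original sentence. Each replacement contains $\psi$ once and adds a formula of size polynomial in $|\varphi|$. ∎

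We compare logics by the classes of games that their sentences define. Let $\mathrm{SL}_g$ be the fragment of GradedSL whose grades are at most $g$.

**Theorem 4.2.** In expressive power,
$$\mathrm{SL}\equiv\mathrm{SL}_1<\mathrm{SL}_2<\cdots<\bigcup_{g\in\mathbb N}\mathrm{SL}_g\equiv\mathrm{GradedSL}<\mathrm{SL}[=].$$

*Proof.* In $\mathcal G_j$, the formula $\mathsf X_xa\wedge\mathsf{AX}\,\mathsf{AG}\,\mathsf X_x\neg a$ has exactly $j$ solutions. So $\mathrm{SL}_{g+1}$ distinguishes $\mathcal G_g$ from $\mathcal G_{g+1}$.

These two games have the same unfolding. Call $\{u:x(u)\ne0\}$ the *support* of a strategy $x$. By induction, an $\mathrm{SL}_g$ formula has the same value in both games under assignments with the same supports. For the quantifier step, a tuple of empty supports comes from one tuple of strategies. Any other tuple of supports comes from at least $g$ tuples in both games. So the finite hierarchy is strict.

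Theorem 4.1 gives the equivalence with GradedSL. Finite grades translate into SL[=] by listing pairwise distinct solutions.

For the last strictness, take $\mathcal G_1$ with its labels erased, and an unlabelled one-state game with two actions. By Step 1 above, they satisfy the same GradedSL sentences. Only the first satisfies
$$\exists x\,\exists y\,\exists p\,\exists p'\,\big(\mathsf X_p(x=y)\wedge\neg\mathsf X_{p'}(x=y)\big).$$
∎

## 5 Model-checking SL[$Q$]

**Unboundedness.** A *gap* of $X\subseteq\mathbb N$ is the interval between two consecutive elements of $X$. Let $\mathrm{Unb}(X)$ say that $X$ has arbitrarily long gaps. We use the theorem of Bojańczyk, Parys and Toruńczyk [8] in its predicate form [6, 7]: *the MSO theory of $(\mathbb N,+1)$, extended by the atomic predicate* Unb, *is undecidable*. We may assume that formulas have only set variables, and atoms $X\subseteq Y$, $X+1\subseteq Y$ and $\mathrm{Unb}(X)$.

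### 5.1 From Descriptions to Solution Trees

Until the end of Section 5.2, fix an isomorphism-closed class $Q$ of $d$-trees and make the following assumption.

> **(D)** Model checking SL[$Q$] on $\mathcal G_1$ is decidable, at least for sentences in which each tuple bound by $Q$ is a single variable.

The unfolding of $\mathcal G_1$ is $\{0,1\}^*$. Strategies at the root correspond bijectively to sets of nodes, with membership expressed by $\mathsf X_xa$. Inclusion of sets is expressed by $\mathsf{AG}(\mathsf X_xa\to\mathsf X_ya)$. The relation $X\cdot1\subseteq Y$ is expressed by $\mathsf{AG}(\mathsf X_xa\to\mathsf{AX}(a\to\mathsf X_ya))$, and similarly for $X\cdot0\subseteq Y$. So (D) implies that MSO[$Q$], in which $Q$ binds set variables, has a decidable theory on the binary tree.

**Definition 5.1.** A *description* is a countable rooted tree $D$ of height at most $d$, with colours at depth $d$ and a *weight* in $\{1,\aleph_0,2^{\aleph_0}\}$ at each non-root node. A non-root node is *dead* if its subtree contains no node of depth $d$.

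The $d$-tree $\mathrm{tree}(D)$ is obtained by deleting the dead nodes and then, from the leaves upwards, replacing each subtree by as many copies as its weight. A tree isomorphic to one of this form is *countably generated*. It has *rank at most $j$* if it has a description in which every node of depth $j$ has a finite subtree.

Rank $0$ means having a finite description. Every countably generated tree has rank at most $d$.

Suppose that the non-root nodes of $D$ are nodes of the binary tree outside $\mathrm{Res}=1^{d+1}1^*$. Suppose also that their parents, depths, weights and colours are MSO-definable from parameters. Then "$\mathrm{tree}(D)\in Q$" is MSO[$Q$]-definable from the same parameters.

To see this, call $\{v\}\cup Z$, with $Z\subseteq\mathrm{Res}$, a *copy* of $v$ if $Z$ is empty, a singleton, or arbitrary, according as $v$ has weight $1$, $\aleph_0$, or $2^{\aleph_0}$. Let $\varphi_i(X_1,\dots,X_d)$ say that the $X_l$ are copies of nodes $v_l$ of depth $l$ that form a path, and that $i$ belongs to the colour of $v_d$. The solution tree is isomorphic to $\mathrm{tree}(D)$.

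Let $\Gamma$ be the finite alphabet whose letters specify a depth in $\{1,\dots,d\}$, a weight and, at depth $d$, a colour. A word over $\Gamma$ codes a description as follows. Positions of depth $1$ are children of the root. The parent of a position of depth $l>1$ is the last earlier position of depth $l-1$. Positions not connected to the root are ignored. Every finite description is coded by its preorder traversal.

### 5.2 From Decidability to Periodicity

**Lemma 5.1.** Under (D), some periodic class $Q'$ agrees with $Q$ on all trees of rank $0$.

*Proof.* Let $L\subseteq\Gamma^*$ consist of the words that describe a tree in $Q$. We first show that $L$ is regular.

Identify the branch $0^*$ with $\mathbb N$. A finite partial $\Gamma$-labelling of this branch spells a word, and membership of that word in $L$ is MSO[$Q$]-definable. So is the Myhill–Nerode equivalence of two such labellings, by quantifying over finite partial labellings placed after both.

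Suppose that $L$ has infinitely many equivalence classes. Then $\mathrm{Unb}(X)$ holds if and only if every finite partial labelling is equivalent to one that lies inside a gap of $X$. Indeed, arbitrarily long gaps accommodate all words, while bounded gaps accommodate only finitely many. This defines Unb and contradicts (D).

So $L$ is regular. Choose $N$ such that all $N$th powers in its syntactic monoid are idempotent. For finite $b\equiv_Nc$, replacing a factor $w^b$ by $w^c$ then preserves membership in $L$.

Give each $N$-type a *canonical* finite description, by induction on depth. For each type of child, use its canonical description. If its count is finite, take the least number of copies in the required $\equiv_N$-class, each of weight $1$. If its count is $\aleph_0$ or $\infty$, take one copy of weight $\aleph_0$ or $2^{\aleph_0}$, respectively.

Any finite description can be made canonical without changing its $N$-type or its membership in $Q$. Delete the dead nodes and work upwards. At a node whose children already have canonical subtrees, sort the children into groups by type.

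- If a group contains an infinite weight, replace it by one child of the largest weight. The described tree is unchanged up to isomorphism.
- Otherwise the group is a factor $w^b$ of the traversal. Replace $b$ by the least $c\equiv_Nb$.

Let $Q'$ be the union of the $N$-types whose canonical descriptions give trees in $Q$. ∎

The next lemma is the main step of the lower bound. From a disagreement between $Q$ and $Q'$ we obtain a test for unboundedness on a family of words, which is accurate only modulo an ideal of indices. This is enough for undecidability.

**Lemma 5.2.** Under (D), the classes $Q$ and $Q'$ agree on all countably generated trees.

*Proof.* Let $\Delta$ be their symmetric difference. For descriptions given by parameters as above, "$\mathrm{tree}(D)\in Q'$" is MSO-definable, by the proof of Lemma 2.1 and by Lemma 4.2. So "$\mathrm{tree}(D)\in\Delta$" is MSO[$Q$]-definable.

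Suppose that the lemma fails. By Lemma 5.1, there is $0\le j<d$ such that $\Delta$ contains a tree of rank at most $j+1$ but no tree of rank at most $j$.

**Step 1: columns.** Represent the full $\mathbb N$-branching tree of height $j$ inside the binary tree, sending $(i_1,\dots,i_l)$ to $0^{i_1}1\cdots0^{i_l}1$. Let $\mathrm{Col}=(0^*1)^j$ be its last level. The *column* of $c\in\mathrm{Col}$ consists of the nodes $c0^{k+1}$, for $k\in\mathbb N$. The columns are disjoint copies of $\mathbb N$. For a set $X$ of nodes, write $X_c\subseteq\mathbb N$ for its part in column $c$.

Call a description *standard* if its levels up to $j$ form this full tree and all its subtrees rooted at depth $j+1$ are finite. We call these subtrees *blocks*. By adding dead nodes, every tree of rank at most $j+1$ can be given a standard description.

A standard description is coded by giving the weights on its upper levels and writing the blocks below each $c$ as a partial $\Gamma$-labelling of column $c$. Positions of depth $j+1$ are the children of $c$, and deeper positions follow the parent rule of Section 5.1.

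Let $\mathcal F$ be the family of all $A\subseteq\mathrm{Col}$ for which some standard description of a tree in $\Delta$ has only finitely many blocks in each column outside $A$. This family is upward closed. By the choice of $j$,
$$\mathrm{Col}\in\mathcal F,\qquad\emptyset\notin\mathcal F.$$

**Step 2: a test for unboundedness.** Write $\|\mathrm{Unb}(X)\|=\{c:\mathrm{Unb}(X_c)\}$. We claim that, for a set of nodes $X$ and $B,C\subseteq\mathrm{Col}$, the relation
$$(\|\mathrm{Unb}(X)\|\cap C)\cup B\in\mathcal F \tag{4}$$
is MSO[$Q$]-definable. The defining formula says that there is a coded standard description of a tree in $\Delta$ such that, for each $c\notin B$:

- if $c\notin C$, then column $c$ has finitely many blocks;
- if $c\in C$, then all but finitely many of its blocks lie, each, inside a gap of $X_c$.

Suppose that (4) holds, and take a description witnessing it. In a column where $X_c$ has arbitrarily long gaps, place the blocks in successive gaps that are long enough. In the other columns, write them consecutively. This satisfies the formula.

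Conversely, take a description that satisfies the formula, and a column outside the set in (4). Its blocks have bounded size, so they fall into finitely many isomorphism types. Replace each infinite group of isomorphic blocks, of weight $\lambda$, by one block of weight $\max(\lambda,\aleph_0)$. The described tree is unchanged up to isomorphism, and the column now has finitely many blocks. Doing this in all such columns proves (4).

**Step 3: an ideal.** Put
$$\mathcal I=\{A\subseteq\mathrm{Col}:\ \text{for all }B\subseteq\mathrm{Col},\ A\cup B\in\mathcal F\text{ implies }B\in\mathcal F\}.$$
This family contains $\emptyset$. It is closed under subsets because $\mathcal F$ is upward closed. It is closed under finite unions, by removing one set at a time. Taking $B=\emptyset$ shows that $\mathrm{Col}\notin\mathcal I$.

The case $C=\emptyset$ of (4) defines $\mathcal F$. Hence both "$A\in\mathcal I$" and "$\|\mathrm{Unb}(X)\|\cap C\in\mathcal I$" are MSO[$Q$]-definable.

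**Step 4: evaluating formulas modulo the ideal.** For a formula $\theta(\bar X)$ of MSO with Unb, let $\|\theta\|$ be the set of columns $c$ for which $\theta(\bar X_c)$ holds in $\mathbb N$. We compute an MSO[$Q$] formula $\mathrm{Null}_\theta(\bar X,C)$ expressing that $\|\theta\|\cap C\in\mathcal I$.

Step 3 covers the atom Unb. It also covers the other atoms, since for them $\|\theta\|$ is MSO-definable. For the inductive cases, suppressing $\bar X$, put
$$\begin{aligned}
\mathrm{Null}_{\theta\vee\eta}(C)&=\mathrm{Null}_\theta(C)\wedge\mathrm{Null}_\eta(C),\\
\mathrm{Null}_{\neg\theta}(C)&=\forall C'\subseteq C\ \big(\mathrm{Null}_\theta(C')\to C'\in\mathcal I\big),\\
\mathrm{Null}_{\exists Y\theta}(C)&=\forall Y\ \mathrm{Null}_\theta(Y,C).
\end{aligned}$$

The first clause is correct because $\mathcal I$ is an ideal.

For the second, suppose that $C\setminus\|\theta\|\in\mathcal I$. Then each $C'\subseteq C$ with $C'\cap\|\theta\|\in\mathcal I$ is a union of two members of $\mathcal I$. For the converse, take $C'=C\setminus\|\theta\|$.

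For the third, $\|\theta(Y)\|\subseteq\|\exists Y\theta\|$ for every $Y$. Equality is attained by choosing a witness separately in each column that has one.

If $\theta$ is a sentence, then $\|\theta\|$ is Col or $\emptyset$. So $\theta$ is true in $\mathbb N$ exactly when $\mathrm{Null}_\theta(\mathrm{Col})$ is false. This decides MSO with Unb, a contradiction. ∎

### 5.3 The Dichotomy

It remains to pass from countably generated trees to all trees.

**Lemma 5.3.** Let $\mathcal P$ be a countable set of counting properties of depth $d$. For every $d$-tree there is a countably generated one that has the same properties from $\mathcal P$, and that is nonempty if the original is.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\mathcal P'$ consist of the countably many properties used to define the members of $\mathcal P$, together with the property that always holds. Call $P\in\mathcal P'$ *rare* if only countably many children of the root have it.

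The set $E$ of children that have a rare property is countable. Keep these children, with weight $1$. For each property in $\mathcal P'$ that is not rare, also keep a child outside $E$ that has it, with weight $2^{\aleph_0}$. The count of every $P\in\mathcal P'$ is unchanged. Now apply the induction hypothesis, for $\mathcal P'$, to each child kept. ∎

**Theorem 5.1.** Let $Q$ be a counting quantifier, or any isomorphism-closed class of countable $d$-trees. The following are equivalent.

1. Model checking SL[$Q$] is decidable.
2. Model checking SL[$Q$] on $\mathcal G_1$ is decidable for sentences in which each tuple bound by $Q$ is a single variable.
3. $Q$ is periodic.
4. SL[$Q$] sentences translate computably into equivalent CountSL sentences without infinite grades.

*Proof.* The implication 1 ⇒ 2 is trivial. Lemma 2.1 and Theorem 4.1 give 3 ⇒ 4, and Lemma 4.2 gives 4 ⇒ 1.

Assume 2. By Lemma 5.2, $Q$ agrees with a periodic class $Q'$ on countably generated trees. If $Q$ is a counting quantifier, then Lemma 5.3, applied to $\{Q,Q'\}$, gives $Q=Q'$.

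Suppose instead that $Q$ consists of countable trees. It agrees with $Q'$ on all countable trees, since these are countably generated. By induction on depth, the $N$-type of a tree determines whether it is countable. So the canonical description for the type of an uncountable tree gives a tree outside $Q$, and hence outside $Q'$. Thus $Q'$ contains no uncountable tree, and again $Q=Q'$. ∎

In particular, comparison, equality of counts, primality and boundedness each make model checking undecidable, while modulo counting does not.

At depth at most two, no hypothesis beyond closure under isomorphism is needed. This covers all monadic Lindström quantifiers, including those that distinguish uncountable cardinals.

**Theorem 5.2.** Let $Q$ be an isomorphism-closed class of $d$-trees with $d\le2$. Model checking SL[$Q$] is decidable if and only if $Q$ agrees with a periodic class on countably generated trees.

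*Proof.* Necessity is Lemma 5.2. For sufficiency, Lemmas 4.1 and 4.2 show that every CountSL-definable set of tuples is countable or has size $2^{\aleph_0}$. So solution trees of depth $1$ are countably generated and have only countably many possible isomorphism types, each definable in CountSL. In a solution tree of depth $2$, the children of each such type form a definable set. That tree is therefore countably generated too.

We can now replace $Q$ by the periodic class from the inside out, and apply Lemmas 2.1 and 4.2. ∎

## 6 Conclusion

On finite games with perfect information and perfect recall, finite grades and modulo tests express every counting quantifier that keeps SL decidable. Infinite grades reduce to uniqueness. We leave three problems open.

1. At depth three or more, an isomorphism-closed class containing uncountable trees need not be a counting quantifier. Lemma 5.2 gives a necessary condition for such a class to keep SL decidable. We do not have a full classification of these classes.
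2. Quantifiers over arbitrary relations between strategies, such as the Ramsey quantifier, depend on more than the solution tree. They are outside our classification.
3. The translation of Theorem 4.1 leaves the nested-goal fragment of [1] and increases quantifier alternation. Can infinite grades be eliminated within that fragment?
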